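\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Can you recover the Gompertz rate of ageing when frailty is unknown?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that individual lifetimes follow Gompertz laws with a common rate of ageing $b$, while the shape parameter $Z$, the frailty, has an unknown distribution. We determine how well $b$ can be estimated from $n$ lifetimes without covariates. Under a bound on $\E e^{\kappa Z}$, the rate of ageing is not identifiable if $\kappa\le1$. If $\kappa>1$, the minimax risk has the exact order
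\[
n^{-\gamma}(\log n)^{3/2-\gamma},\qquad \gamma=\frac1\pi\arcsin\Big(1-\frac1\kappa\Big).
\]
Thus light tails allow almost parametric rates without a model for the frailty. The optimal rate is attained by an explicit estimating equation, which also yields an asymptotically normal estimator. For right-censored data with an unknown Makeham term, the optimal exponent is a ratio of elliptic integrals, and we attain it adaptively in $\kappa$. In the same setting we give a consistent test of fit for Gompertz ageing of the individuals that keeps its level at every sample size.
\end{abstract}

\section{Introduction}

The Gompertz law says that the risk of death grows exponentially with age. As a statement about ageing it concerns individuals, whereas data describe populations. Frail individuals die first, so the hazard of a population can look very different from the hazards of its members, see \cite{VMS}. Questions such as whether all humans age at the same rate, see \cite{V}, therefore require a separation of ageing from selection. The usual approach postulates gamma distributed frailty, see \cite{BG}, and its conclusions depend on that postulate. Some assumption is needed: if the individual hazard is unrestricted, every frailty distribution is compatible with the data, see \cite{Liu}.

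Dobler and Ebner \cite{DE} constructed a test of fit to the Gompertz family from a Stein characterisation; see \cite{CKL} for recent tests of parametric mortality models. Their test rejects a pooled sample of fruitflies for most tuning parameters, but hardly ever its subsamples. One explanation they offer is that mixing destroys the Gompertz form. They also leave the treatment of censored data open. This leads to the questions studied here. Can Gompertz ageing be tested, and its rate estimated, when the heterogeneity is not modelled? What does this cost?

To fix notation, let $GO(\eta,b)$ be the law with survival function $\exp(-\eta(e^{bx}-1))$, $x\ge0$. Let $Z\sim G$ be unobserved, and let $X\sim GO(Z,b)$ given $Z$. Then $X$ has survival function
\begin{equation}\label{model}
S_{b,G}(x)=M_G(e^{bx}),\qquad M_G(w)=\int e^{z(1-w)}\,G(dz).
\end{equation}
We observe i.i.d.\ copies $X_1,\dots,X_n$ of $X$. We fix $0<b_-<b_+$ and $\mu>0$, and for $\kappa>0$ and $K>e^{\kappa\mu}$ we put
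\[
\Theta(\kappa,K)=\Big\{(b,G):\ b_-\le b\le b_+,\ \int z\,G(dz)\ge\mu,\ \int e^{\kappa z}G(dz)\le K\Big\}.
\]
Here $G$ ranges over the probability measures on $[0,\infty)$. The value $Z=0$, which means $X=\infty$, is admitted to make the class compact.

The closest earlier results concern mixtures of Weibull laws. Their shape parameter is identifiable under a moment condition \cite{HS}. Honor\'e \cite{Ho} estimated it, and Ishwaran \cite{I96} found optimal rates under moment constraints. For the failure of the rate $n^{-1/2}$ in related mixtures see \cite{I99}, and for its attainability with covariates see \cite{RW}. The Weibull results exploit the distribution near the origin. In our model $e^X$ is a Weibull mixture truncated to $(1,\infty)$, so the origin corresponds to age $-\infty$ and is never observed. Inverse bounds for a common scale in untruncated location mixtures are given in \cite{BLRH}. We know of no earlier rate of convergence for $b$ in \eqref{model} with nonparametric $G$.

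Our method reaches age $-\infty$ by analytic continuation. Harmonic measure classically governs the stability of such continuation, see \cite{T}, and an arcsine exponent occurs in the extrapolation of completely monotone functions \cite{BrG}. The idea of estimating a scale parameter from a single high frequency appears in semiparametric deconvolution \cite{BM}.

Section~\ref{s2} treats identifiability and introduces the estimator. Section~\ref{s3} contains the main result, the exact minimax rate, and a limit distribution. Section~\ref{s4} gives the test of fit and deals with censoring, a Makeham term and unknown $\kappa$. Section~\ref{s5} discusses limitations and open problems. The proofs are collected in the appendix.

\section{An approximate characterisation and the new estimator}\label{s2}

We first record when mixing destroys the Gompertz form. Part (a) below uses Hougaard's tilted stable frailties \cite{Hg}, and part (b) adapts the argument of \cite{HS}.

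\begin{proposition}\label{ident}
(a) Let $\eta,b>0$ and $0<r<1$. There is a non-degenerate $G$ such that $S_{b/r,G}$ is the survival function of $GO(\eta,b)$. It has mean $r\eta$, and $\int e^{\kappa z}G(dz)\le e^{\kappa\eta}$ for $0\le\kappa\le1$.

(b) Among triples $(b,G,\lambda)$ with $b>0$, $\lambda\ge0$ and $0<\int ze^zG(dz)<\infty$, the restriction of $e^{-\lambda x}S_{b,G}(x)$ to any non-degenerate interval determines the triple.
\end{proposition}

So every Gompertz law is a mixture of Gompertz laws that age faster, and a moment condition excludes this. Now let $\kappa>1$ and put
\[
\theta=\arccos\Big(1-\frac1\kappa\Big),\qquad \gamma=\frac12-\frac\theta\pi=\frac1\pi\arcsin\Big(1-\frac1\kappa\Big).
\]
The Stein identity in \cite{DE} involves the shape parameter. We need a function whose expectation nearly vanishes for all shapes at once. For $\beta>0$ and $k\ge1$ define
\[
t_\beta(x)=\operatorname{arcosh}\Big(1+\frac{e^{\beta x}-1}{\kappa}\Big),\qquad
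g(t)=e^{-t^2}\cosh t,\qquad
\psi_k(t)=k\int_0^tg(s)\cos(ks)\,ds,
\]
and let $m_k(\beta)=\E\,\psi_k(t_\beta(X))$. Since $g$ decreases from $1$ to $0$ on $[0,\infty)$, the second mean value theorem gives $|\psi_k|\le1$.

\begin{theorem}\label{char}
Let $\kappa>1$ and $L>0$. Uniformly in $(b,G)\in\Theta(\kappa,K)$ and $|\beta-b|\le L/k$, as $k\to\infty$,
\begin{align}
m_k(b)&=O\big(k^{1/2}e^{-\pi k/2}\big),\label{bias}\\
m_k(\beta)-m_k(b)&=(1+o(1))\,c_G\,\frac{\beta-b}{b}\,k^{-1}e^{-\theta k},\label{signal}
\end{align}
where $c_G=\pi\kappa\, e^{\theta^2}\sin\theta\cos\theta\int ze^zG(dz)$.
\end{theorem}

As $\theta<\pi/2$, the true rate is singled out by the faster decay in \eqref{bias}. This suggests the following procedure.
\begin{enumerate}
\item[(1)] Let $(\tilde b_n,\tilde G_n)\in\Theta(\kappa,K)$ minimise the supremum distance on $[0,1]$ between $S_{\beta,G}$ and the empirical survival function. Put $\mathcal I_n=[\tilde b_n-1/\log n,\ \tilde b_n+1/\log n]$.
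\item[(2)] Let $\hat b_{n,k}$ minimise $|\hat m_k(\beta)|$ over $\beta\in\mathcal I_n$, where
\[
\hat m_k(\beta)=\frac1n\sum_{j=1}^n\psi_k(t_\beta(X_j)).
\]
\end{enumerate}
Here $n$ is so large that $1/\log n<b_-/2$. All optimisers in this paper are taken to be measurable selections.

\section{Minimax rate and limit distribution}\label{s3}

Let $k_n\sim\pi^{-1}\log n$ be the solution in $[1,\infty)$ of $ke^{-\pi k}=1/n$. We call $(b,\delta_\eta)$ an \emph{interior Gompertz point} of $\Theta(\kappa,K)$ if $b_-<b<b_+$, $\eta>\mu$ and $e^{\kappa\eta}<K$. The minimax risk is
\[
\mathcal R_n=\inf_{\hat b}\ \sup_{(b,G)\in\Theta(\kappa,K)}\E\,|\hat b(X_1,\dots,X_n)-b|.
\]

\begin{theorem}\label{main}
(a) If $\kappa\le1$, then $\inf_n\mathcal R_n>0$.

(b) If $\kappa>1$, there are constants $0<c<C<\infty$ such that, for all large $n$,
\[
c\,n^{-\gamma}(\log n)^{3/2-\gamma}\ \le\ \mathcal R_n\ \le\ C\,n^{-\gamma}(\log n)^{3/2-\gamma}.
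\]
The upper bound is attained by $\hat b_{n,k_n}$. The lower bound remains true, with a smaller $c$, if the supremum is restricted to any neighbourhood of an interior Gompertz point, with total variation distance on $G$.
\end{theorem}

For $\kappa=2,\ 10,\ 100$ and $500$, the exponent $\gamma$ is $1/6$ and approximately $0.356$, $0.455$ and $0.480$.

\begin{remark}
The number $\kappa$ has a demographic meaning. If $G$ is a gamma law with shape $p$ and rate $\kappa_*$, then $\E e^{\kappa Z}$ is finite exactly for $\kappa<\kappa_*$. The population hazard $bpe^{bx}/(\kappa_*+e^{bx}-1)$ moves from $bp/\kappa_*$ to the plateau $bp$. Hence $\kappa_*$ is the ratio of plateau mortality to initial mortality, and the threshold $\kappa_*=1$ separates increasing from decreasing population hazards.
\end{remark}

A slightly higher frequency makes the bias negligible.

\begin{theorem}\label{clt}
Let $\kappa>1$, $(b,G)\in\Theta(\kappa,K)$ and $k=k_n+\log\log n$. Then
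\[
\sqrt n\,k^{-1}e^{-\theta k}\,(\hat b_{n,k}-b)\ \stackrel{\mathcal D}{\longrightarrow}\
\mathcal N\Big(0,\ \frac{b^2\,\E\,g(t_b(X))^2}{2c_G^2}\Big).
\]
\end{theorem}

\section{A consistent test of fit and rates under censoring}\label{s4}

We now add an age-independent hazard $\lambda$, the Makeham term. Fix $\lambda_+\ge0$, let $\Xi(\kappa,K)=\Theta(\kappa,K)\times[0,\lambda_+]$, and put $S_\vartheta(x)=e^{-\lambda x}S_{b,G}(x)$ for $\vartheta=(b,G,\lambda)$. Let $S_0$ denote the true survival function of the positive lifetime $X$. We test
\[
H_0:\ S_0=S_\vartheta\ \text{ for some }\vartheta\in\Xi(\kappa,K).
\]
The observations are i.i.d.\ copies $(Y_j,\Delta_j)$ of $(\min\{X,U\},\mathbf 1\{X\le U\})$. The censoring time $U\in(0,\infty]$ is independent of $X$. Its law is fixed but unknown, and $\tau\in(0,\infty]$ is its essential supremum. For $0\le x<\infty$ define
\[
V_n(x;S)=\frac1n\sum_{j=1}^n\Big(\Delta_jS(Y_j)\mathbf 1\{Y_j\le x\}+S(\min\{Y_j,x\})-1\Big).
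\]
This is the integral of $S$ with respect to the usual martingale residual; related Stein identities are used in \cite{FRXG}. Put
\[
T_n(\vartheta)=\sqrt n\,\sup_x|V_n(x;S_\vartheta)|,\qquad
T_n=\inf_{\vartheta\in\Xi(\kappa,K)}T_n(\vartheta),\qquad
c_\alpha=\sqrt{2\log(4/\alpha)}.
\]
Let $\mathcal B_n$ be the set of first coordinates of all $\vartheta\in\Xi(\kappa,K)$ with $T_n(\vartheta)\le c_\alpha$.

\begin{theorem}\label{test}
Under $H_0$, we have $\PP(T_n>c_\alpha)\le\alpha$ and $\PP(b\in\mathcal B_n)\ge1-\alpha$ for every $n$ and every censoring law. If $S_0$ agrees on $[0,\tau)$ with no $S_\vartheta$, $\vartheta\in\Xi(\kappa,K)$, then $\PP(T_n>c_\alpha)\to1$.
\end{theorem}

The same statistic gives an estimator that adapts to $\kappa$. Suppose only a crude class $\Xi(\kappa_0,K_0)$ with $\kappa_0>1$ is known. Among its elements with $T_n(\vartheta)\le\log n$, choose one for which $\int e^{\kappa'z}G(dz)\le\log n$ holds with the largest $\kappa'$. Let $\check b_n$ be its first coordinate, or $b_-$ if there is no such element. For $\kappa>1$ define
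\begin{equation}\label{gammatau}
\gamma_\tau(\kappa,b)=\frac{\mathsf F_\ell(1-1/\kappa)}{2\,\mathsf F_\ell(1)},\qquad
\mathsf F_\ell(x)=\int_0^x\frac{dv}{\sqrt{(1-v^2)(1-\ell^2v^2)}},\qquad
\ell=\frac{\kappa}{\kappa+e^{b\tau}-1}.
\end{equation}
For $\tau=\infty$ we have $\ell=0$ and $\gamma_\infty=\gamma$.

\begin{theorem}\label{cens}
Let $\kappa\ge\kappa_0>1$ and $\delta>0$.

(a) Uniformly in $\vartheta\in\Xi(\kappa_0,K_0)\cap\Xi(\kappa,K)$,
\[
\PP\big(|\check b_n-b|>n^{-\gamma_\tau(\kappa,b)+\delta}\big)\to0,\qquad
\PP\big(\operatorname{diam}\mathcal B_n>n^{-\gamma_\tau(\kappa,b)+\delta}\big)\to0.
\]

(b) The exponent is optimal. Let $(b,\delta_\eta)$ be an interior Gompertz point of both classes, let $\lambda\in[0,\lambda_+]$, and put $b_n=b(1+n^{-\gamma_\tau(\kappa,b)}(\log n)^{-3})$. For large $n$ there are parameters $(b_n,G_n,\lambda)$ and $(b,G_n',\lambda)$ in both classes such that the total variation distance between the two laws of the censored sample tends to $0$.
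\end{theorem}

Thus an unknown Makeham term does not change the exponent, and censoring affects it only through $\tau$. Since $\gamma_\tau(\kappa,b)\to1/2$ as $\kappa\to\infty$, the estimator $\check b_n$ converges at rate $n^{-1/2+o(1)}$ at each point of $\Xi(\kappa_0,K_0)$ with bounded frailty, however short the follow-up.

\section{Discussion and outlook}\label{s5}

The individual rate of ageing can be recovered without a parametric frailty model, and the price is determined by the exponential tail of the frailty. Proposition~\ref{ident}(a) shows that data cannot verify the condition $\kappa>1$, so it remains an assumption about the population. Under this assumption, disjoint sets $\mathcal B_n$ for two populations reject a common rate of ageing at level $2\alpha$.

We have not studied finite-sample performance numerically. The constants depend on the class, in particular on $\mu$, and the critical value $c_\alpha$ is conservative. A bootstrap calibration would have to account for the constraint that $G$ is a positive measure. Other open problems are the exact logarithmic factor under censoring and the exact subpolynomial factor for bounded frailty.

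\begin{thebibliography}{99}
\bibitem{BLRH} N. Bariletto, D. Le, A. Rinaldo and N. Ho. Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845, 2026.
\bibitem{BG} M. B\"ohnstedt and J. Gampe. Detecting mortality deceleration: likelihood inference and model selection in the gamma-Gompertz model. \emph{Statist. Probab. Lett.} 150, 2019.
\bibitem{BrG} H. J. Brown and Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. \emph{SIAM J. Math. Anal.} 56, 2024.
\bibitem{BM} C. Butucea and C. Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli} 11, 2005.
\bibitem{CKL} S. U. Can, E. V. Khmaladze and R. J. A. Laeven. Goodness-of-fit testing for point processes in large populations. arXiv:2605.15814, 2026.
\bibitem{DE} D. Dobler and B. Ebner. Is the Gompertz family a good fit to your data? arXiv:2302.01639, 2023.
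\bibitem{FRXG} T. Fern\'andez, N. Rivera, W. Xu and A. Gretton. Kernelized Stein discrepancy tests of goodness-of-fit for time-to-event data. \emph{ICML}, 2020.
\bibitem{HS} J. Heckman and B. Singer. The identifiability of the proportional hazard model. \emph{Rev. Econ. Stud.} 51, 1984.
\bibitem{Ho} B. E. Honor\'e. Simple estimation of a duration model with unobserved heterogeneity. \emph{Econometrica} 58, 1990.
\bibitem{Hg} P. Hougaard. Survival models for heterogeneous populations derived from stable distributions. \emph{Biometrika} 73, 1986.
\bibitem{I96} H. Ishwaran. Uniform rates of estimation in the semiparametric Weibull mixture model. \emph{Ann. Statist.} 24, 1996.
\bibitem{I99} H. Ishwaran. Information in semiparametric mixtures of exponential families. \emph{Ann. Statist.} 27, 1999.
\bibitem{Liu} X. Liu. What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276, 2026.
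\bibitem{Ma} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.
\bibitem{NIST} F. W. J. Olver et al., editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
\bibitem{RW} G. Ridder and T. M. Woutersen. The singularity of the information matrix of the mixed proportional hazard model. \emph{Econometrica} 71, 2003.
\bibitem{St} E. M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem{T} L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT} 60, 2020.
\bibitem{V} J. W. Vaupel. Biodemography of human ageing. \emph{Nature} 464, 2010.
\bibitem{VMS} J. W. Vaupel, K. G. Manton and E. Stallard. The impact of heterogeneity in individual frailty on the dynamics of mortality. \emph{Demography} 16, 1979.
\end{thebibliography}

\appendix
\section{Proofs}

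Constants $c,C>0$ may change from line to line. They do not depend on $n$, $k$ or the element of the class. With the weak topology on $G$, the classes $\Theta$ and $\Xi$ are compact, because the exponential moment bound gives tightness and uniform integrability. The map $\vartheta\mapsto S_\vartheta(x)$ is continuous. We use the DKW inequality $\PP(\sqrt n\|F_n-F\|_\infty>y)\le2e^{-2y^2}$ for empirical distribution functions, see \cite{Ma}.

\begin{proof}[Proof of Proposition \ref{ident}]
(a) Tilt the positive stable law with Laplace transform $\exp(-\eta u^r)$ by $e^{-z}$. The resulting law $G$ has $M_G(w)=\exp(-\eta(w^r-1))$ for $w\ge0$. This gives the survival function, the mean $r\eta$ and the variance $\eta r(1-r)>0$. Moreover $M_G(1-\kappa)\le e^{\kappa\eta}$, since $(1-\kappa)^r\ge1-\kappa$.

(b) The function $e^{-\lambda x}M_G(e^{bx})$ is real analytic on $\R$, so it is determined everywhere. As $x\to-\infty$, it is asymptotic to $M_G(0)e^{-\lambda x}$, which determines $\lambda$ and $M_G(0)$. Next, $M_G(0)-M_G(e^{bx})\sim e^{bx}\int ze^zG(dz)$ determines $b$. Uniqueness of Laplace transforms determines $G$.
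\end{proof}

\subsection{A change of variables and two lemmas}

Fix $\kappa\ge\kappa_0>1$, $b\in[b_-,b_+]$ and $\tau\in(0,\infty]$. If $\tau=\infty$, let $H=\pi/2$ and $\varphi(t)=\cosh t$. If $\tau<\infty$, take $\ell$ from \eqref{gammatau}, and let
\[
\ell'=\sqrt{1-\ell^2},\quad H=\mathsf F_\ell(1),\quad H'=\mathsf F_{\ell'}(1),\quad
\varphi(t)=\operatorname{sn}(H+it,\ell)=1/\operatorname{dn}(t,\ell').
\]
The latter function has period $2H'$. In both cases write $t=s+i\sigma$ and
\[
u=u(t)=\kappa(\varphi(t)-1),\qquad w=w(t)=1+u(t),\qquad \theta=H-\mathsf F_\ell(1-1/\kappa).
\]
Then $1-\theta/H=2\gamma_\tau(\kappa,b)$, and for $\tau=\infty$ this $\theta$ is that of Section~\ref{s2}. We use the following standard properties of $\cosh$ and $\operatorname{sn}$, see \cite[Chapter 22]{NIST}. For $\tau<\infty$, points are understood modulo $2H'$.
\begin{itemize}
\item $\varphi$ maps the strip $|\sigma|<H$ holomorphically onto the right half-plane and identifies exactly the points $t$ and $-t$. On $\R$, the range of $w$ is $\{e^{bx}:0\le x\le\tau,\ x<\infty\}$.
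\item $\Re w(s+i\sigma)\ge w(i\sigma)$. Also, $w(t)\in(-\infty,0]$ exactly on the cuts $\pm i[\theta,H)$. Immediately to the right of the upper cut, $\Im w>0$.
\item $\rho(\sigma)=-w(i\sigma)$ increases from $0$ to $\kappa-1$ on $[\theta,H]$, and $\rho'(\theta)>0$.
\end{itemize}
Define $\theta_1\in(\theta,H)$ by $\rho(\theta_1)=(\kappa_0-1)/2$. Let $\Sigma$ be the strip $|\sigma|\le\theta_1$ without the cuts. Let $\mathcal C$ be the line $\sigma=\theta_1$, traversed from left to right, with a detour down the left side and up the right side of $i[\theta,\theta_1]$.

Powers of $w$ are principal. There is $\eps_0\in(0,1/4)$ such that
\begin{equation}\label{half}
\Re w^r\ge-\tfrac34(\kappa_0-1)\qquad(t\in\Sigma,\ |r-1|\le\eps_0).
\end{equation}
Indeed, $w^r\to w$ uniformly on bounded sets as $r\to1$, and for large $|w|$ the set $w(\Sigma)$ lies in a sector $|\arg w|\le\theta_2<\pi/2$. For a signed measure $\nu$, the function $M_\nu$ and its first two derivatives are bounded by $C\int e^{\kappa_0z}|\nu|(dz)$ on the half-plane in \eqref{half}.

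For $\tau=\infty$ let $\mathcal F_kf=\int_\R g(t)e^{ikt}f(t)\,dt$. For $\tau<\infty$ replace $g$ by $1$, integrate over $[-H',H']$, and admit only $k\in(\pi/H')\mathbb N$.

\begin{lemma}\label{cut}
Let $(b,G)\in\Theta(\kappa_0,K_0)$ and $|a|+|r-1|\le\eps_0$, and put $D=w^{-a}M_G(w^r)-M_G(w)$. Uniformly in these quantities, as $k\to\infty$,
\[
\mathcal F_kD=2k^{a-1}e^{-\theta k}\Big\{A_1\sin(\pi a)(1+o(1))+A_2\sin(\pi r)k^{-r}(1+o(1))\Big\},
\]
where
\begin{align*}
A_1&=g(i\theta)\,\rho'(\theta)^{-a}\,\Gamma(1-a)\int e^zG(dz),\\
A_2&=g(i\theta)\,\rho'(\theta)^{r-a}\,\Gamma(1+r-a)\cos(\pi a)\int ze^zG(dz)
\end{align*}
are bounded away from $0$ and $\infty$.
\end{lemma}

\begin{proof}
Move the path of integration to $\mathcal C$. The vertical sides vanish by the decay of $g$ if $\tau=\infty$, and cancel by periodicity otherwise. The singularity at $i\theta$ is integrable. On $\sigma=\theta_1$, differentiation in $a$ and $r$ gives $|D|\le C(|a|+|r-1|)(1+|w|)^2$. So this line contributes $O((|\sin\pi a|+|\sin\pi r|)e^{-\theta_1k})$, which is absorbed by the $o(1)$ terms.

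On the right and left sides of the cut, $w=\rho e^{i\pi}$ and $w=\rho e^{-i\pi}$, and $M_G(w)$ has no jump. The cut therefore contributes
\[
2\int_\theta^{\theta_1}e^{-k\sigma}g(i\sigma)J(\sigma)\,d\sigma,\qquad
J=-\Im\big\{\rho^{-a}e^{-i\pi a}M_G(\rho^re^{i\pi r})\big\}.
\]
Since $\Im M_G(x+iy)=\int_0^y\Re M_G'(x+iy')\,dy'$, $M_G(0)\ge1$ and $-M_G'(0)\ge\mu$, we have
\[
J=\rho^{-a}M_G(0)\sin(\pi a)(1+O(\rho^r))-\rho^{r-a}M_G'(0)\cos(\pi a)\sin(\pi r)(1+O(\rho^r)).
\]
Insert $\rho=\rho'(\theta)(\sigma-\theta)(1+O(\sigma-\theta))$ and substitute $y=k(\sigma-\theta)$. The two resulting gamma integrals give the claim.
\end{proof}

\begin{lemma}\label{stab}
Let $\tau<\infty$ and $\delta>0$. There is a constant $C$, independent of $K$, such that all $\vartheta=(b,G,\lambda)$ and $\vartheta'=(b',G',\lambda')$ in $\Xi(\kappa_0,K_0)\cap\Xi(\kappa,K)$ with $\vartheta\ne\vartheta'$ satisfy
\[
|b-b'|\le CK\,d^{\,2\gamma_\tau(\kappa,b)-\delta},\qquad d=\sup_{0\le x\le\tau}|S_\vartheta(x)-S_{\vartheta'}(x)|.
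\]
\end{lemma}

\begin{proof}
Put $r=b'/b$ and $a=(\lambda'-\lambda)/b$. By Proposition~\ref{ident}(b), $d>0$. By the same result and compactness of $\Xi(\kappa_0,K_0)$, we have $|a|+|r-1|\le\eps_0$ once $d$ is small. It suffices to treat small $d$.

Let $D$ be as in Lemma~\ref{cut}, formed with $G'$. For $w=e^{bx}$,
\[
D=e^{\lambda x}(S_{\vartheta'}(x)-S_\vartheta(x))+M_G(w)-M_{G'}(w).
\]
The last two terms are holomorphic and bounded by $K$ on $|\sigma|<H$. Shifting the path for these terms gives $|\mathcal F_kD|\le C(d+Ke^{-Hk})$.

Let $k$ be the smallest admissible frequency with $e^{-Hk}\le d$, and $k'$ the smallest one above $(1+\delta/2)k$. Put $y_1=A_1\sin(\pi a)$ and $y_2=A_2\sin(\pi r)k^{-r}$. Lemma~\ref{cut} at $k$ and $k'$ yields, as $d\to0$,
\[
|y_1+y_2|+|y_1+(1+\delta/2)^{-r}y_2|\le CKk^2d^{\,1-\theta/H-\delta/2}+o(|y_1|+|y_2|).
\]
The left side is at least $c(|y_1|+|y_2|)$, so the last term can be absorbed. Finally, $|r-1|\le Ck^2|y_2|$ and $k^4\le Cd^{-\delta/2}$.
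\end{proof}

\subsection{The characterisation, the upper bound and the limit distribution}

In this subsection $\kappa_0=\kappa$ and $K_0=K$, and we use the variables for $\tau=\infty$.

\begin{proof}[Proof of Theorem \ref{char}]
With $r=b/\beta$, we have $\PP(t_\beta(X)>t)=M_G(w(t)^r)$ for $t\ge0$. By Fubini's theorem and evenness,
\[
m_k(\beta)=\frac k2\,\mathcal F_k\big[M_G(w^r)\big].
\]
Apply Lemma~\ref{cut} with $a=0$. Here $\rho'(\theta)=\kappa\sin\theta$ and $g(i\theta)=e^{\theta^2}\cos\theta$. For $|\beta-b|\le L/k$ we have $k^{-r}=k^{-1}(1+o(1))$ and $\sin\pi r=(1+o(1))\pi(\beta-b)/b$. This proves \eqref{signal}.

For $r=1$, shift the path to $\sigma=\pi/2$ for each $z$. With $\tilde g(s)=g(s+i\pi/2)$, this gives
\[
m_k(b)=\frac k2\,e^{-\pi k/2}\int e^{\kappa z}\int_\R\tilde g(s)e^{i\Phi(s)}\,ds\,G(dz),\qquad\Phi(s)=ks-\kappa z\sinh s.
\]
It remains to bound the inner integral by $Ck^{-1/2}$, uniformly in $z$. Note that $|\tilde g(s)|\le C|s|e^{-|s|}$ and $|\tilde g'(s)|\le Ce^{-|s|}$. Van der Corput's lemma \cite[Chapter VIII, \S1.2]{St} bounds the integral over an interval $I$ by
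\[
Cy^{-1/j}\Big(\sup_I|\tilde g|+\int_I|\tilde g'|\Big)
\]
if $|\Phi^{(j)}|\ge y$ on $I$, where either $j=2$, or $j=1$ and $\Phi'$ is monotone.

Consider $s>0$; the other half-line is treated alike. On the interval where $\kappa z\cosh s\le k/2$, we have $\Phi'\ge k/2$, so it contributes $O(1/k)$. On the remaining half-line, $|\Phi''|\ge(k/2)\tanh s$. Its part in $[1,\infty)$ contributes $O(k^{-1/2})$. Its part in $[2^{-j-1},2^{-j}]$ contributes $O(2^{-j}(k2^{-j})^{-1/2})$. Summation over $j\ge0$ proves \eqref{bias}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part (a) and the upper bound]
For (a), take an interior Gompertz point and $r$ close to $1$ in Proposition~\ref{ident}(a). This gives two elements of the class with different rates and the same law.

For (b), let $k\asymp\log n$. The pilot fit is within twice the empirical error of $S_{b,G}$ on $[0,1]$. By Lemma~\ref{stab} with $\tau=1$ and the DKW inequality, the event $\Omega_n=\{|\tilde b_n-b|\le1/(2\log n)\}$ has probability $1-O(1/n)$, uniformly over the class.

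Write $t=t_\beta(x)$ and $w=e^{\beta x}$. Then
\[
|\partial_\beta\psi_k(t_\beta(x))|\le k\,g(t)\,\frac{w\log w}{\beta\kappa\sinh t}\le Ck.
\]
Hence $W=\hat m_k-m_k$ satisfies $\E|W(b)|\le n^{-1/2}$ and $\E|W'(\beta)|\le Ckn^{-1/2}$. Integration gives
\begin{equation}\label{osc}
\E\sup_{|\beta-b|\le y}|W(\beta)-W(b)|\le Ckyn^{-1/2}\qquad(0<y\le2/\log n).
\end{equation}
In particular, $W^*=\sup_{|\beta-b|\le2/\log n}|W(\beta)|$ has mean $O(n^{-1/2})$. On $\Omega_n$ we have $b\in\mathcal I_n$, so $|\hat m_k(\hat b_{n,k})|\le|\hat m_k(b)|$, and therefore
\[
|m_k(\hat b_{n,k})-m_k(b)|\le2|m_k(b)|+2W^*.
\]
Since $c_G$ is bounded below and $\hat b_{n,k}$ is bounded, Theorem~\ref{char} gives
\begin{equation}\label{risk}
\E|\hat b_{n,k}-b|\le Cke^{\theta k}\big(n^{-1/2}+k^{1/2}e^{-\pi k/2}\big).
\end{equation}
For $k=k_n$ the two terms in brackets are equal, and the bound has the order
\[
\eps_n:=n^{-1/2}k_ne^{\theta k_n}=n^{-\gamma}k_n^{3/2-\gamma}.\qedhere
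\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Now $m_k(b)=o(n^{-1/2})$ by \eqref{bias}. By \eqref{signal}, the values of $m_k$ at $b\pm1/(2\log n)$ have opposite signs and modulus $n^{-\theta/\pi+o(1)}$, which dominates $W^*$. So $\hat m_k(\hat b_{n,k})=0$ with probability tending to one. By \eqref{risk}, $\hat b_{n,k}-b=o_\PP(1/k)$, and \eqref{osc} yields
\[
m_k(\hat b_{n,k})-m_k(b)=-W(b)+o_\PP(n^{-1/2}).
\]
Two integrations by parts give $\psi_k(t)=g(t)\sin(kt)+O(1/k)$, uniformly in $t$. By the Riemann--Lebesgue lemma, the variance of $\psi_k(t_b(X))$ tends to $\frac12\E g(t_b(X))^2$. The summands of $W(b)$ are bounded, so the Lindeberg theorem and \eqref{signal} finish the proof.
\end{proof}

\subsection{The lower bounds}

Let $\kappa_0=\kappa$, fix an interior Gompertz point $(b,\delta_\eta)$, and let $r=1+\eps$ with $\eps>0$ small. Let $\mathcal M$ be the Banach space of real signed measures on $[\eta,\infty)$ with finite norm $\|\nu\|=\int e^{\kappa z}|\nu|(dz)$. Put
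\[
D_\nu=M_\nu(w^r)-M_\nu(w),\qquad h=\frac{\varphi-1}{\varphi+1}\,e^{-\eta u}.
\]
We shall imitate the change $D_\nu$ by a signed perturbation of the frailty. The next lemma converts such perturbations into probability measures.

\begin{lemma}\label{fix}
Let $\A:\mathcal M\to\mathcal M$ be linear with $\|\A\|\le1/2$, and suppose that every $\A\nu$ has total mass $0$. Put $E_\nu=D_\nu-M_{\A\nu}(w)$. Then there are probability measures $G,G'$ and $\nu\in\mathcal M$ such that
\[
M_G(w^r)-M_{G'}(w)=E_\nu,\quad \|\nu\|\le C,\quad G'\ge c\delta_\eta,\quad \|G-\delta_\eta\|+\|G'-\delta_\eta\|\le C\|\A\|.
\]
In particular, $(rb,G)$ and $(b,G')$ lie in $\Theta(\kappa,K)$ if $\eps$ and $\|\A\|$ are small.
\end{lemma}

\begin{proof}
The map $\nu\mapsto\delta_\eta+|\A\nu|$ is a contraction on $\mathcal M$. Its fixed point $\nu_0$ satisfies $\|\nu_0\|\le2e^{\kappa\eta}$. The measures $\nu_0$ and $\nu_0+\A\nu_0$ both dominate $\delta_\eta$, lie within $C\|\A\|$ of it, and have the same mass $m\in[1,1+C\|\A\|]$. Take $G=\nu=\nu_0/m$ and $G'=(\nu_0+\A\nu_0)/m$.
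\end{proof}

In both constructions below, $\A\nu$ depends linearly on $\nu$, and we state the bounds for $\|\nu\|\le1$. We first claim that
\begin{equation}\label{Dh}
|D_\nu/h|\le C\eps(1+|w|)^2\qquad\text{on }\Sigma.
\end{equation}
Write $D_\nu=\int_1^rw^p\log w\;M_\nu'(w^p)\,dp$. For large $|w|$ in $w(\Sigma)$ and $1\le p\le r$, we have $\Re(w^p\log w)\ge0$. Thus $\Re w^p\ge\Re w\ge1$ and $|M_\nu'(w^p)|\le Ce^{-\eta\Re u}$. For bounded $w$, use \eqref{half}. This proves \eqref{Dh} away from $w=1$. There $D_\nu/h$ has a removable singularity, and the maximum principle applies.

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let $\tau=\infty$, $k=k_n$ and $\eps=\omega\eps_n$ with $0<\omega\le1$. Constants do not depend on $\omega$. Put $\xi=\eps k^{-2}e^{-\theta k}$. By the definitions of $k_n$ and $\eps_n$,
\begin{equation}\label{xi}
k\xi=\omega n^{-1/2},\qquad k^{1/2}e^{\pi k/2}\xi=\omega.
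\end{equation}

\emph{Step 1: a cutoff.} Let $\Lambda=e^{(\theta_1-\theta)k/4}$, and fix an integer $N\ge4\pi/(\theta_1-\theta)$, so that $\Lambda^{-N}\le1/n$. Put
\[
Q=1-(1-e^{-u/\Lambda})^N,\qquad f=QD_\nu/h.
\]
On $\Sigma$ we have $\Re u\ge ce^{|s|}-\kappa$, whence $|Q|\le C\min\{1,\Lambda^3e^{-3|s|}\}$. By \eqref{Dh}, $|f|\le C\eps\Lambda^3e^{-|s|}$ on $\Sigma$. The function $f$ is even. Its jump at the point $i\sigma$ of the upper cut is at most $C\rho^r|\sin\pi r|\le C\eps(\sigma-\theta)$ in modulus.

\emph{Step 2: a low-pass filter.} Define
\[
F(t)=\int_\R e^{-(\zeta-t)^2}\frac{\sin k(\zeta-t)}{\pi(\zeta-t)}f(\zeta)\,d\zeta,\qquad
I(t)=\frac1{2\pi i}\int_{\mathcal C}\frac{e^{ik(\zeta-t)-(\zeta-t)^2}}{\zeta-t}f(\zeta)\,d\zeta.
\]
The function $F$ is entire, even and real on $\R$. For fixed $k$, it is $O(e^{-|s|})$ on $|\sigma|\le\pi/2$. For non-real $t$, split the sine into two exponentials, substitute $\zeta\to-\zeta$ in the second, and move both paths to $\mathcal C$. The residue theorem, with continuity on $\R$, gives
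\begin{equation}\label{res}
F(t)=\begin{cases}f(t)+I(t)+I(-t),&|\sigma|<\theta,\\ I(t)+I(-t),&\sigma>\theta_1.\end{cases}
\end{equation}
Suppose that $|\sigma|\le2$ and that $t$ keeps a fixed distance from $\mathcal C$. Estimating the cut and the line separately by Step 1, we get
\[
|I(t)|\le C\eps\big(k^{-2}e^{-\theta k}+\Lambda^3e^{-\theta_1k}\big)e^{k\sigma-|s|}.
\]
With Cauchy's estimate on discs of radius $1/k$, it follows that
\begin{equation}\label{Ib}
|I(t)|+k^{-1}|I'(t)|\le C\xi e^{k\sigma-|s|}\qquad(\sigma=0,\pm\pi/2).
\end{equation}

\emph{Step 3: the operator.} By evenness, $F\cdot(\varphi-1)/(\varphi+1)=\Psi(\varphi)$ for a function $\Psi$ that is holomorphic on the right half-plane. It is continuous up to the boundary and is $O(1/|\varphi|)$. By the Paley--Wiener theorem, $\Psi(\varphi)=\int_0^\infty e^{-y\varphi}q(y)\,dy$ with a real $q\in L^2$.

The boundary is parametrised by $\varphi(s+i\pi/2)=i\sinh s$. Put $B=\xi e^{\pi k/2}$. Plancherel's theorem, \eqref{res} and \eqref{Ib} give
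\[
\int q^2\,dy\le CB^2\int_\R e^{-2|s|}\cosh s\,ds\le CB^2,\qquad
\int y^2q^2\,dy\le Ck^2B^2\int_\R\frac{e^{-2|s|}}{\cosh s}\,ds\le Ck^2B^2.
\]
By the Cauchy--Schwarz inequality and \eqref{xi},
\[
\int|q|\,dy\le\Big(\frac\pi{2k}\int(k^2+y^2)q^2\,dy\Big)^{1/2}\le Ck^{1/2}B=C\omega.
\]
Let $\A\nu$ be the image of $e^{-y}q(y)\,dy$ under $y\mapsto\eta+y/\kappa$. Then $\|\A\|\le C\omega$ and $M_{\A\nu}(w)=hF$. The total mass of $\A\nu$ is $h(0)F(0)=0$.

\emph{Step 4: the error.} By \eqref{res}, for $t>0$,
\[
E_\nu=(1-Q)D_\nu-h\cdot(I(t)+I(-t)).
\]
With primes denoting derivatives in $t$, we have for $t>0$
\begin{gather*}
|h|+|h'|\le Ce^{-\eta u}\sinh t,\qquad |D_\nu|\le Ce^{-\eta u},\qquad |D_\nu'|\le Cwe^{-\eta u}\sinh t,\\
|1-Q|\le w^N/n,\qquad |Q'|\le Cn^{-1}w^N\sinh t.
\end{gather*}
Together with \eqref{Ib}, these bounds give $|E_\nu'|\le C(k\xi+1/n)w^{N+1}e^{-\eta u}\sinh t$.

For small $\omega$, take $G,G'$ from Lemma~\ref{fix}. Under $(rb,G)$ and $(b,G')$, the variable $t_b(X)$ has survival functions $M_G(w^r)$ and $M_{G'}(w)$. Its second density is at least $ce^{-\eta u}\sinh t$, because $G'\ge c\delta_\eta$. So the $\chi^2$-divergence of the two laws is at most
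\[
C(k\xi+1/n)^2\int_0^\infty w^{2N+2}e^{-\eta u}\sinh t\,dt\le C\big(\omega^2/n+1/n^2\big).
\]
For $n$ observations it is at most $\exp(C(\omega^2+1/n))-1$. Hence the total variation distance of the samples is at most
\begin{equation}\label{tv}
C(\omega+n^{-1/2}).
\end{equation}
Fix $\omega$ so small that, for large $n$, this is below $1/2$ and both parameters lie in the prescribed neighbourhood. Their rates differ by $b\omega\eps_n$. By Le Cam's two-point argument, every estimator has risk at least $b\omega\eps_n/4$ at one of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cens}(b)]
Let $\eps=n^{-\gamma_\tau(\kappa,b)}(\log n)^{-3}$. If $X$ follows \eqref{model}, a censored observation with Makeham term $\lambda$ can be generated from $\min\{X,\tau\}$, an independent exponential time and an independent censoring time. It thus suffices to compare samples of $\min\{X,\tau\}$. In both cases below $\|\A\|\to0$, so the parameters eventually lie in both classes. For $\tau=\infty$, apply \eqref{tv} with $\omega=\eps/\eps_n\to0$.

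Let $\tau<\infty$ and $k=(\log n)/(2H)$. By \eqref{Dh}, $f=D_\nu/h$ is even, periodic, holomorphic and bounded by $C\eps$ on $|\sigma|<\theta$. Hence $f=\sum_jf_j\cos(jt)$, where $j\in(\pi/H')\mathbb N_0$ and the $f_j$ are real with $|f_j|\le C\eps e^{-\theta j}$. Let $F$ be the sum over $j\le k$. On $|\sigma|\le H$,
\[
|F|+k^{-1}|F'|\le CB,\qquad B=\eps e^{(H-\theta)k}=(\log n)^{-3}.
\]

Define $\Psi$ as in Step 3. Since $\varphi$ has a simple pole at $H'+iH$, we have $\Psi(\varphi)=\Psi(\infty)+O(1/|\varphi|)$, with $|\Psi(\infty)|\le CB$. On the boundary, $\varphi(s+iH)=iv$, where $v=\operatorname{sc}(s,\ell')$ and $dv/ds\ge\ell(1+v^2)$. Therefore
\[
\Big|\frac d{dv}\Psi(iv)\Big|\le\frac{CkB}{1+v^2},\qquad|\Psi(iv)-\Psi(\infty)|\le\frac{CkB}{1+|v|}.
\]
By the Paley--Wiener and Plancherel theorems, $\Psi$ is the Laplace transform of a real measure $\Psi(\infty)\delta_0+q(y)\,dy$ with $\int(1+y^2)q^2\,dy\le Ck^2B^2$. Its total variation is thus at most $CkB$. Multiply it by $e^{-y}$ and map it by $y\mapsto\eta+y/\kappa$ to obtain $\A\nu$. Then $\|\A\|\le C(\log n)^{-2}$, the mass of $\A\nu$ is $0$, and
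\[
E_\nu=h\sum_{j>k}f_j\cos(jt).
\]

On $\R$, the zeros of $\varphi'$ are the multiples of $H'$, and they are simple. So $|\varphi'(t)|\ge c|\sin(\pi t/H')|$, which implies $|d\cos(jt)/d\varphi|\le Cj^2$. As a function of the age $x\in[0,\tau]$, the error therefore satisfies
\[
|E_\nu|+|dE_\nu/dx|\le C\eps k^2e^{-\theta k}\le Cn^{-1/2}/\log n.
\]
Apply Lemma~\ref{fix}. Under $(b,G')$, both the density of $\min\{X,\tau\}$ on $[0,\tau)$ and its atom at $\tau$ are bounded below. So the $\chi^2$-divergence is $o(1/n)$, and the claim follows.
\end{proof}

\subsection{The test and the adaptive estimator}

\begin{proof}[Proof of Theorem \ref{test}]
Let $N_n(x)=n^{-1}\sum_j\Delta_j\mathbf 1\{Y_j\le x\}$ and $R_n(x)=n^{-1}\sum_j\mathbf 1\{Y_j\ge x\}$. For $S=S_\vartheta$,
\[
V_n(x;S)=\int_0^xS\,dN_n+\int_0^xR_n\,dS.
\]
Put $V=\E V_n$. Since $S$ is decreasing with values in $[0,1]$, integration by parts gives
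\[
\sup_{\vartheta,x}|V_n-V|\le\|N_n-\E N_n\|_\infty+\|R_n-\E R_n\|_\infty.
\]
By the DKW inequality,
\begin{equation}\label{dkw}
\PP\Big(\sqrt n\sup_{\vartheta,x}|V_n-V|>y\Big)\le4e^{-y^2/2}.
\end{equation}
With $p(x)=\PP(U\ge x)$, independence of $X$ and $U$ yields
\[
V(x;S)=\int_0^xp\,(S_0\,dS-S\,dS_0)=-\int_0^xpS^2\,d(S_0/S).
\]
This vanishes for $S=S_0$. So \eqref{dkw} with $y=c_\alpha$ proves the statements under $H_0$.

Fix $\tau'\in(0,\tau)$. On $[0,\tau']$, the function $1/(pS_\vartheta^2)$ is increasing, and it is bounded uniformly over the compact class. Integrating it against $dV$, by parts, gives
\begin{equation}\label{inv}
\sup_{x\le\tau'}|S_0(x)-S_\vartheta(x)|\le C_{\tau'}\sup_x|V(x;S_\vartheta)|.
\end{equation}
If $\inf_\vartheta\sup_x|V(x;S_\vartheta)|=0$, then \eqref{inv} and compactness produce a $\vartheta$ with $S_\vartheta=S_0$ on $[0,\tau)$. Under the stated alternatives the infimum is thus positive, and $T_n\to\infty$ in probability by \eqref{dkw}.
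\end{proof}

\begin{proof}[Proof of Theorem \ref{cens}(a)]
By continuity, there is a finite $\tau'<\tau$ with $\gamma_{\tau'}(\kappa,b)\ge\gamma_\tau(\kappa,b)-\delta/4$ for all $b\in[b_-,b_+]$. Let $\log n\ge\max\{K,c_\alpha\}$. By \eqref{dkw}, the event $\sqrt n\sup|V_n-V|\le\log n$ has probability tending to one, uniformly in the true parameter.

On this event the true parameter is a candidate in the definition of $\check b_n$. The selected parameter $\check\vartheta$ therefore lies in $\Xi(\kappa_0,K_0)\cap\Xi(\kappa,\log n)$. It also satisfies $\sup_x|V(x;S_{\check\vartheta})|\le2n^{-1/2}\log n$. By \eqref{inv}, its survival function is within $Cn^{-1/2}\log n$ of $S_0$ on $[0,\tau']$. We may assume that $\delta$ is small. Lemma~\ref{stab} on $[0,\tau']$ then gives, for large $n$,
\[
|\check b_n-b|\le C\log n\,\big(n^{-1/2}\log n\big)^{2\gamma_{\tau'}(\kappa,b)-\delta/2}\le\tfrac12\,n^{-\gamma_\tau(\kappa,b)+\delta}.
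\]
The same argument, with $(\kappa_0,K_0)=(\kappa,K)$ in Lemma~\ref{stab}, applies to every $\vartheta'\in\Xi(\kappa,K)$ with $T_n(\vartheta')\le c_\alpha$. This bounds the diameter of $\mathcal B_n$.
\end{proof}

\end{document}
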